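# Weighted Point Set Queries for Multi-Vector Retrieval: Optimal Dimension and Near-Optimal Storage for Top-k Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-vector model that retrieves every $k$-subset of $n$ documents has margin $O(k^{-1/2})$, and reaching this margin takes dimension $\Theta(k\ln(n/k))$. Weller et al. (2025) left open the corresponding theory for multi-vector models scored by MaxSim. We provide it by treating a query as a weighted point set and a document as a nonlinear function evaluated on that set. We determine the smallest token dimension up to universal constants, for all $n\ge 2k$ and every margin below a universal constant. At the best single-vector margin, this dimension is $O(\ln k+\ln\ln n)$. We then show that two antipodal vectors per document, of dimension $O(\ln k\ln n)$, attain margin $\Omega(1/(\sqrt k\ln k))$. At this margin, we characterize all feasible combinations of vector count and dimension up to powers of $\ln k$. To that precision, multi-vector models reduce document storage by a factor of exactly $k$ and cannot reduce query size.

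## 1 Introduction

Dense retrieval represents queries and documents by vectors and ranks documents by inner product. Weller et al. (2025) measured the capacity of such models by asking when every $k$-subset of $n$ documents can be retrieved with a prescribed margin. They proved a dimension lower bound and built the LIMIT benchmark around it. Bangachev et al. (2026) showed that the optimal margin is $\Theta(k^{-1/2})$ and that the dimension needed to attain it is $\Theta(k\ln(n/k))$.

Multi-vector models (Khattab & Zaharia, 2020) do much better on LIMIT, but these theorems do not cover them. Weller et al. name this extension as an open problem in their limitations section. Their packing argument uses the fact that a query is one point in a ball, and it gives nothing when a query may contain arbitrarily many points. It has therefore been unclear whether token dimension still limits retrieval, and whether several vectors save any storage at a comparable margin.

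We approach the problem through an idea of Uesaka et al. (2025) from multimodal contrastive learning. They escape the rank constraint of inner products by comparing weighted point sets through a nonlinear kernel in a space of fixed dimension. In their universality proof, one side is a single point, and the signed weighted set on the other side carries all the complexity. We develop a quantitative form of this construction for MaxSim, where weights must be positive and their total mass is fixed.

First, we bound the margin by a function of the token dimension alone. Second, we construct embeddings that match the resulting dimension bound up to a constant. Last, we show that a document needs only one short stored vector, used with both signs, and we extend this to every division of the same storage among more vectors. Table 1 summarizes the results.

**Table 1.** Retrieval of all $k$-subsets. Here $\Lambda=\ln(k\ln(en/k))$, and a tilde hides powers of $\ln(2k)$ only. The single-vector column is due to Weller et al. (2025) and Bangachev et al. (2026).

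| | Single-vector | Multi-vector (this work) |
|---|---|---|
| Best margin | $\Theta(k^{-1/2})$ in unlimited dimension | $\Theta(\min\{1,\sqrt{d/k}\})$ in dimension $d\ge1+\Lambda$ |
| Dimension at margin $c\,k^{-1/2}$ | $\Theta(k\ln(n/k))$ | $\Theta(\Lambda/\ln(2+\min\{\Lambda,k\}))$ |
| Numbers per document at margin $\tilde\Theta(k^{-1/2})$ | $\tilde\Theta(k\ln n)$ | $\tilde\Theta(\ln n)$ |
| Numbers per query at margin $\tilde\Theta(k^{-1/2})$ | $\tilde\Theta(k\ln n)$ | $\tilde\Theta(k\ln n)$ |

## 2 Related Work

### 2.1 Point set representations in practice

ColBERT (Khattab & Zaharia, 2020) introduced MaxSim scoring, also called Chamfer similarity, to neural retrieval. MUVERA (Dhulipala et al., 2024) approximates it by an inner product of larger dimension. Uesaka et al. (2025) train weighted point sets with a contrastive loss and prove that they can approximate pointwise mutual information. Their theorem does not bound the number of points or the size of the weights. A retrieval margin requires control of the weights.

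### 2.2 Theoretical understanding of retrieval capacity

Without a margin requirement, single vectors of dimension about $2k$ suffice (Alon et al., 1985; Wang et al., 2026). With margin $\gamma$ and $n\ge3k$, Bangachev et al. (2026) prove $d=\Omega\big(k\ln(n/k)/\ln(1+2/(\gamma\sqrt k))\big)$. They also show that any relevance pattern of single-vector margin $\gamma$ keeps almost that margin in dimension $O(\gamma^{-2}\ln n)$.

Jayaram (2026) and Jayaram et al. (2026) prove that approximating MaxSim scores by single vectors requires a large dimension. Agarwal et al. (2026) prove an exponential separation for ranking. Killingback et al. (2026) reproduce inner products of sparse nonnegative vectors with MaxSim and propose a signed variant.

These results exhibit tasks that MaxSim can solve, but they do not determine the resources that MaxSim itself needs at a given margin. For top-$k$ retrieval, the elementary construction with one query token per relevant document has margin of order $1/k$, well below the single-vector optimum. We give matching upper and lower bounds within the multi-vector model.

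## 3 Problem setup

This section fixes the scoring rule and the task. We write $B^d$ for the Euclidean unit ball and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 3.1 Multi-vector embeddings and MaxSim

Document $j\in[n]$ is a nonempty set $X_j\subset B^d$ of at most $m$ vectors. A query is a list $Q=(q_1,\dots,q_t)$ of vectors in $B^d$, called tokens. The score is
$$
s(Q,j)=\frac1t\sum_{a=1}^t h_j(q_a),\qquad h_j(q)=\max_{x\in X_j}\langle q,x\rangle .
$$
Each $h_j$ is $1$-Lipschitz and positively homogeneous. For $m=1$ the score is linear, and we recover the single-vector model. Two extra coordinates, one for each side, make all vectors unit vectors without changing any score.

A *signed weighted query* has score $\sum_a w_ah_j(q_a)$, where $\sum_a|w_a|\le1$. All our constructions produce ordinary queries.

### 3.2 Top-k retrieval with a margin

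Let $\mathcal S$ be a family of nonempty proper subsets of $[n]$. An embedding of $\mathcal S$ has *margin* $\gamma\in(0,1]$ if each $S\in\mathcal S$ has a query $Q_S$ with
$$
\min_{i\in S}s(Q_S,i)\ \ge\ \max_{j\notin S}s(Q_S,j)+2\gamma . \tag{1}
$$
A *top-$k$ embedding* is an embedding of the family of all $k$-subsets. This is the criterion of Weller et al. (2025), with MaxSim in place of the inner product. As in their work, the vectors are free parameters.

For top-$k$ embeddings we always assume $n\ge2k$ and put
$$
L=\ln(en/k),\qquad \Lambda=\ln(kL).
$$
Let $d^*(n,k,\gamma)$ be the least dimension of a top-$k$ embedding with margin $\gamma$, with $m$ and $t$ unrestricted.

## 4 Theoretical limits of multi-vector retrieval

We begin with a limit that no number of vectors can overcome. We then record the limits imposed by $m$ and $t$.

### 4.1 Token dimension bounds the margin

**Theorem 4.1.** *Every top-$k$ embedding in dimension $d$, even with signed weighted queries, has margin*
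$$
\gamma\le C\min\{1,\sqrt{d/k}\}\,(kL)^{-1/(6d)} .
$$

Appendix A.1 contains the proof.

**Remark.** For fixed $d$ and $\gamma$, both $k$ and $n$ are bounded, so a LIMIT theorem holds for multi-vector models. However, the corpus size enters only through $\ln n$. Section 5.1 shows that this weak dependence is correct.

### 4.2 Limits from the number of vectors

**Proposition 4.2.** *Every top-$k$ embedding with margin $\gamma$ satisfies*
$$
\text{(a) }\ \gamma\le \frac{C\min\{\sqrt m,\ \ln(2k)\sqrt{\ln(2m)}\}}{\sqrt k},\qquad
\text{(b) }\ md\ge\frac{\ln n}{\ln(5/\gamma)},\qquad
\text{(c) }\ td\ge\frac{\ln\binom nk}{\ln(5/\gamma)} .
$$

The proof, in Appendix A.2, uses standard arguments. Part (a) is related to complexity bounds for multiple-instance learning (Sabato & Tishby, 2012). Parts (b) and (c) follow the counting approach of Weller et al. (2025). We will see that both counting bounds are almost attained together.

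## 5 Optimal embeddings by weighted point sets

We now turn to constructions. The first minimizes the token dimension, the second minimizes the number of document vectors, and the third interpolates between the two regimes at nearly minimal storage.

### 5.1 Trading dimension for points

A document can assign independent values to a finite set of separated directions by slightly shortening its vector in each direction. A query then selects which values to average. This applies to every relevance pattern.

**Theorem 5.1.** *Suppose that $\mathcal S$ has a single-vector embedding with margin $\gamma_1$ in some dimension, and let $N=\gamma_1^{-2}\ln(2n|\mathcal S|)$. For all integers $d\ge2$ and $1\le b\le d$, the family $\mathcal S$ has an embedding in dimension $d$ with $m\le C2^bN$, $t\le CN$, and margin at least*
$$
c\min\{1,\gamma_1\sqrt b\}\,N^{-2/(d-1)} .
$$
*In particular, for every $d\ge2$ there is a top-$k$ embedding with margin at least*
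$$
c\min\{1,\sqrt{d/k}\}\,(kL)^{-8/d}. \tag{2}
$$

Together with Theorem 4.1, this determines the token dimension.

**Theorem 5.2.** *There is a universal $\gamma_0>0$ such that, for all $k\ge1$, $n\ge2k$ and $0<\gamma\le\gamma_0$,*
$$
d^*(n,k,\gamma)=\Theta\!\left(1+k\gamma^2+\frac{\Lambda}{\ln\!\big(2+\min\{\Lambda,k\}/(k\gamma^2)\big)}\right),
$$
*with universal implied constants. The formula also holds if signed weighted queries are allowed.*

Both proofs are in Appendix B.1.

**Remark.** At margin $\gamma_0/\sqrt k$, the dimension is $\Theta(\Lambda/\ln(2+\min\{\Lambda,k\}))$, whereas single vectors need $\Theta(e^\Lambda)$. The constant margin $\gamma_0$ requires dimension $\Theta(k+\ln\ln n)$. For large $k$, single vectors cannot reach this margin in any dimension.

### 5.2 Two vectors per document

Theorem 5.1 uses many vectors per document, so it saves no storage. To save storage, we follow the asymmetric design of Uesaka et al. (2025). If $X_j=\{x_j,-x_j\}$, then $h_j(q)=|\langle q,x_j\rangle|$. The document is now a single point, compared with the query's point set through a fixed nonlinear function.

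**Theorem 5.3.** *Let $k\ge2$, and let $p\in[k]$. There is a top-$k$ embedding with $X_j=\{x_j,-x_j\}$ and*
$$
d\le Ck^{10/p}\ln k\,\ln n,\qquad t\le Cp^2k,\qquad \gamma\ge\frac{c}{p\sqrt k}.
$$

The proof is in Appendix B.2. The vectors $x_j$ are random. A query starts from a Gaussian cloud, on which all documents have the same score. Each point $g$ of the cloud is moved so as to increase $|\langle g,x_i\rangle|$, on average, for all relevant $i$ at once. The move depends on $\langle g,x_i\rangle$ only through a function orthogonal to all polynomials of degree below $p$. Its correlation with any other document is therefore a high power of the coherence of the $x_j$. This is why far fewer than $k$ dimensions can suffice.

**Remark.** Taking $p=\lceil\ln k\rceil$ gives $d=O(\ln k\ln n)$ and $\gamma=\Omega(1/(\sqrt k\ln k))$. At this margin, single vectors need dimension $\tilde\Omega(k\ln n)$. Taking $p$ constant gives margin $\Omega_\epsilon(k^{-1/2})$ in dimension $O_\epsilon(k^\epsilon\ln n)$, for every $\epsilon>0$. By Proposition 4.2(a), no two-vector model has a margin of larger order, whatever its dimension.

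### 5.3 Every division of the storage

**Theorem 5.4.** *There are universal constants $c_0,C_0>0$ with the following property. Let $k\ge2$ and $\gamma=c_0/(\sqrt k\ln k)$. If*
$$
m\ge2,\qquad d\ge C_0(\ln^2k+\ln\ln n),\qquad md\ge C_0\ln k\ln n,
$$
*then there is a top-$k$ embedding with margin $\gamma$, at most $m$ vectors per document, dimension $d'\le d$, and $td'=O(k\ln^3k\ln n)$.*

*Conversely, every top-$k$ embedding with margin $\gamma$ satisfies*
$$
d\ge \frac{c\ln\ln n}{\ln k},\qquad md\ge\frac{c\ln n}{\ln k},\qquad td\ge\frac{ck\ln n}{\ln^2k}.
$$

Appendix B.3 contains the proof.

**Remark.** At this margin, and up to powers of $\ln k$, the whole storage benefit of MaxSim appears between $m=1$ and $m=2$. Beyond that, only the product $md$ matters, until the dimension falls to about $\ln\ln n$.

## 6 Conclusion

We extended the capacity theory of top-$k$ retrieval to multi-vector models. We found the minimal token dimension up to constants at every margin below a universal constant. At margin $\tilde\Theta(k^{-1/2})$, we found the minimal document size, the minimal query size, and all feasible pairs $(m,d)$, up to powers of $\ln k$.

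Those powers of $\ln k$ remain open. So does the exact exponent of the margin in a fixed dimension, where Theorem 4.1 and (2) differ by a constant factor in the exponent. Our results concern representation, and they do not show that a trained encoder will find these embeddings.

## References

- M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.
- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. Allerton, 2008.
- L. Dhulipala, M. Hadian, R. Jayaram, J. Lee, V. Mirrokni. MUVERA: Multi-vector retrieval via fixed dimensional encodings. NeurIPS, 2024.
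- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
- M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.
- R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.
- R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.
- O. Khattab, M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. SIGIR, 2020.
- J. Killingback et al. Quantifying and expanding the theoretical capacity of late-interaction retrieval models. Preprint, 2026.
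- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- I. Newman. Private vs. common random bits in communication complexity. Information Processing Letters, 1991.
- S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. JMLR, 2012.
- T. Uesaka, T. Suzuki, Y. Takida, C.-H. Lai, N. Murata, Y. Mitsufuji. Weighted point set embedding for multimodal contrastive learning toward optimal similarity metric. ICLR, 2025.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. Preprint, 2026.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

## A Proofs of statements in Section 4

Throughout the appendices, $g$ denotes a standard Gaussian vector. We use Dudley's inequality, the Sudakov–Fernique comparison, symmetrization and contraction in their standard forms (Ledoux & Talagrand, 1991). The ball $B^d$ has a $u$-net of size at most $(1+2/u)^d$, which is at most $(3/u)^d$ for $u\le1$.

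Fix a top-$k$ embedding with margin $\gamma$, and let $K=k+1$. For a set $J$ of $K$ documents, write $H(q)=(h_j(q))_{j\in J}$.

**Lemma A.1.** *Let $V\subset\mathbb R^J$ be a subspace that contains the all-ones vector $\mathbf 1$ and has dimension at most $K/2$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Then, even with signed weighted queries,*
$$
\gamma\le\frac CK\,\mathbb E\sup_{q\in B^d}\langle g,\Pi H(q)\rangle. \tag{3}
$$
*If also $\|\Pi H(q)\|\le\rho\sqrt K$ on $B^d$ for some $\rho\le1$, then $\gamma\le C\sqrt\rho\,\min\{1,\sqrt{d/k}\}$.*

*Proof.* Let $\lambda\in\mathbb R^J$ be nonzero with $\sum_j\lambda_j=0$. The set $T$ of its positive coordinates has size between $1$ and $k$. At least $k-1$ documents lie outside $J$, so some $k$-set $S$ has $S\cap J=T$. The positive and negative parts of $\lambda$ each have mass $\|\lambda\|_1/2$. Hence (1) gives
$$
\gamma\|\lambda\|_1\le\sum_{j\in J}\lambda_js(Q_S,j)\le\sup_{q\in B^d}|\langle\lambda,H(q)\rangle| .
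$$
Apply this to $\lambda=\Pi g$. Since $0\le\Pi_{jj}\le1$,
$$
\mathbb E\|\Pi g\|_1=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\,\operatorname{tr}\Pi\ge cK .
$$
Since $H(0)=0$ and $g$ is symmetric, removing the absolute value costs at most a factor of $2$ in expectation. This proves (3).

Under the additional hypothesis, the expectation in (3) is at most $\rho K$ by Cauchy–Schwarz. The map $\Pi H$ is $\sqrt K$-Lipschitz, so Dudley's inequality also bounds it by
$$
C\sqrt K\int_0^\rho\sqrt{d\ln(3/u)}\,du\le C\sqrt{Kd\rho}.
$$
The smaller of these two bounds gives the claim. ∎

### A.1 Proof of Theorem 4.1

Write $\mu=\min\{1,\sqrt{d/k}\}$. Lemma A.1 with $V=\mathbb R\mathbf 1$ and $\rho=1$ gives $\gamma\le C\mu$. We improve this in two ways.

First, we show that $\gamma\le C\mu k^{-1/(2d)}$. Let $\rho=12k^{-1/d}$. If $\rho\ge1$, the claim follows from $\gamma\le C\mu$. Otherwise $k>12$, and $B^d$ has a $\rho$-net of size at most $k/4$. Take any $J$, and let $V$ be spanned by $\mathbf 1$ and the values of $H$ on the net. Then $\dim V\le K/2$, and every $H(q)$ is within $\rho\sqrt K$ of $V$. Lemma A.1 gives the claim.

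Second, we show that $\gamma\le C\mu L^{-1/(4d)}$. Let $u=6L^{-1/(2d)}$. As before, we may assume $3u<1$. Divide $[-1,1]$ into at most $3/u$ intervals of length at most $u$. Classify each document by the intervals that contain the values of $h_j$ on a $u$-net. The logarithm of the number of classes is at most
$$
(3/u)^d\ln(3/u)\le(3/u)^{2d}\le L/4<L-1=\ln(n/k),
$$
where we used $L\ge1+\ln2$. Some class therefore contains a set $J$ of $k+1$ documents. Their functions $h_j$ differ by at most $3u$ everywhere on $B^d$. Apply Lemma A.1 with $V=\mathbb R\mathbf 1$ and $\rho=3u$.

The geometric mean of the two bounds, with weights $1/3$ and $2/3$, is $C\mu(kL)^{-1/(6d)}$. ∎

### A.2 Proof of Proposition 4.2

(a) Use (3) with $V=\mathbb R\mathbf 1$. Define the seminorm $\|v\|_X=(\sum_{j\in J}\max_{x\in X_j}\langle v,x\rangle^2)^{1/2}$. Then
$$
\|\Pi H(q)-\Pi H(q')\|^2\le\|q-q'\|_X^2\le\sum_{j\in J}\sum_{x\in X_j}\langle q-q',x\rangle^2 .
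$$
By Sudakov–Fernique, the expectation in (3) is at most $\mathbb E\|\sum_{j,x}g_{j,x}\,x\|\le\sqrt{Km}$.

Also, $\mathbb E\|g\|_X\le C\sqrt{K\ln(2m)}$. By the dual Sudakov inequality, $B^d$ can be covered by $\exp(C(\mathbb E\|g\|_X)^2/u^2)$ balls of $\|\cdot\|_X$-radius $u$. Dudley's inequality, truncated at radius $1$, now bounds the expectation by $C\sqrt K+C\sqrt{K\ln(2m)}\,\ln K$.

(b) List each document as $m$ vectors, allowing repetitions. Round them to a $(\gamma/2)$-net of size at most $(5/\gamma)^d$. Two documents with the same rounding have scores within $\gamma$ on every query. This contradicts (1) for a set containing exactly one of them. Thus $n\le(5/\gamma)^{md}$.

(c) Round the queries in the same way. For $S\ne S'$, choose $i\in S\setminus S'$ and $j\in S'\setminus S$. The difference $s(Q,i)-s(Q,j)$ changes by at least $4\gamma$ between $Q_S$ and $Q_{S'}$. With equal roundings, it would change by at most $2\gamma$. Thus $\binom nk\le(5/\gamma)^{td}$. ∎

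## B Proofs of statements in Section 5

### B.1 Token dimension

**Lemma B.1.** *Let $d\ge2$, $m\ge1$ and $\delta=\frac12m^{-2/(d-1)}$. There are unit vectors $u_1,\dots,u_m\in\mathbb R^d$ such that, for every $F\in\{\pm1\}^m$, some document with $m$ vectors satisfies $h(u_a)=1-\delta/2+\delta F_a/2$ for all $a$.*

*Proof.* Let $\epsilon=m^{-1/(d-1)}$. By volume, a maximal $\epsilon$-separated subset of $B^{d-1}$ has at least $m$ points. Lift $m$ of them to the upper unit hemisphere. Distances do not decrease, so $\langle u_a,u_{a'}\rangle\le1-\delta$ for $a\neq a'$. Use the document vectors $(1-\delta/2+\delta F_a/2)u_a$. At the token $u_a$, vector $a$ scores at least $1-\delta$, and all the others score at most $1-\delta$. ∎

*Proof of Theorem 5.1.* We use hyperplane rounding (Goemans & Williamson, 1995), amplify by majority, and fix the randomness as in Newman (1991). Decreasing $b$ by one if necessary, assume that $b$ is odd.

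Let $q_S,x_j$ be the single-vector embedding. Choose $\tau_S\in[-1,1]$ in the middle of the gap in (1), and put $a_S=(q_S,-\tau_S)$ and $y_j=(x_j,1)$. The cosine of the angle between them is at least $\gamma_1/2$ for $j\in S$ and at most $-\gamma_1/2$ otherwise. By the arcsine formula, the mean of $\operatorname{sign}\langle g,a_S\rangle\operatorname{sign}\langle g,y_j\rangle$ is at least $\gamma_1/\pi$ in the first case and at most $-\gamma_1/\pi$ in the second.

The expected majority of $b$ independent signs with mean $z$ is odd and increasing in $z$. For $|z|\le b^{-1/2}$, its derivative is
$$
b\binom{b-1}{(b-1)/2}\Big(\frac{1-z^2}{4}\Big)^{(b-1)/2}\ge \frac{b\,e^{-1/2}}{\sqrt{2b}}\ge0.4\sqrt b .
$$
Let $\beta=0.4\min\{1,\gamma_1\sqrt b/\pi\}$ and $t=\lceil8\beta^{-2}\ln(2n|\mathcal S|)\rceil\le CN$. Draw independent Gaussian vectors $g_{r\ell}$ for $r\in[t]$ and $\ell\in[b]$. For $\omega\in\{\pm1\}^b$, define
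$$
F_j(r,\omega)=\operatorname{Maj}\big((\omega_\ell\operatorname{sign}\langle g_{r\ell},y_j\rangle)_{\ell}\big),\qquad
\omega_S(r)=(\operatorname{sign}\langle g_{r\ell},a_S\rangle)_\ell .
$$
By Hoeffding's inequality and a union bound over $(S,j)$, some outcome makes $t^{-1}\sum_rF_j(r,\omega_S(r))$ at least $\beta/2$ whenever $j\in S$, and at most $-\beta/2$ whenever $j\notin S$.

Apply Lemma B.1 to the $m=t2^b$ indices $(r,\omega)$. Document $j$ encodes $F_j$, and $Q_S=(u_{r,\omega_S(r)})_{r\in[t]}$. The margin is at least $\delta\beta/4$. Since $b\le d$, we have $\delta\ge cN^{-2/(d-1)}$.

For (2), start from $x_j=e_j$ and $q_S=k^{-1/2}\sum_{i\in S}e_i$. Then $\gamma_1=1/(2\sqrt k)$ and $N\le12(kL)^2$. Take $b=d$ and use $2/(d-1)\le4/d$. ∎

*Proof of Theorem 5.2.* Put $f(x)=\min\{x,k\}/(k\gamma^2)$, $A=2+f(\Lambda)$ and $d_0=\Lambda/\ln A$. We must show that $d^*=\Theta(1+k\gamma^2+d_0)$.

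If dimension $d$ is feasible, even with signed weights, Theorem 4.1 gives $e^{\Lambda/(3d)}\le Cf(d)$. In particular, $d\ge ck\gamma^2$. If $d<\Lambda$, then $\Lambda/(3d)\le\ln(CA)\le C\ln A$, so $d\ge cd_0$. If $d\ge\Lambda$, then $d\ge d_0\ln2$.

By (2), a dimension $d\ge2$ is feasible once $f(d)\ge C_1e^{16\Lambda/d}$, where $C_1$ is universal. Take a constant $M\ge64$, set $\gamma_0=M^{-1/2}$, and let $d=\lceil M(1+k\gamma^2+d_0)\rceil$. Then
$$
e^{16\Lambda/d}\le A^{1/4},\qquad f(d)\ge M,\qquad f(d)\ge f(d_0)\ge\frac{A-2}{\max\{1,\ln A\}} .
$$
The last inequality and $f(d)\ge1$ give $f(d)\ge c\sqrt A$, with $c$ independent of $M$. Hence $f(d)\ge\sqrt{cM}\,A^{1/4}$, which suffices for large $M$. ∎

### B.2 Two vectors per document

We need four lemmas. The first is a known type of consequence of $L^1$–$L^\infty$ duality, used in statistical query lower bounds (Diakonikolas et al., 2021). We include a proof.

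**Lemma B.2.** *Let $W\sim N(0,1)$, let $p\ge1$ be an integer, and put $\theta=1/(8\sqrt p)$. There is a measurable $\varphi:\mathbb R\to[-1,1]$ such that $\mathbb E[\varphi(W)\operatorname{sign}W]=\theta$ and $\mathbb E[\varphi(W)P(W)]=0$ for every polynomial $P$ of degree below $p$.*

*Proof.* By duality and rescaling, it suffices to show $\|\operatorname{sign}-P\|_1\ge\theta$ for every such $P$. All norms here are Gaussian. We may assume $\|P\|_1\le2$. Hypercontractivity gives $\|P\|_4\le3^{p/2}\|P\|_2$, so Hölder's inequality gives $\|P\|_2\le3^p\|P\|_1\le2\cdot3^p$.

Let $\omega=6\sqrt p$. The Hermite components of $e^{i\omega W}$ of degree below $p$ have total squared norm
$$
\sum_{\ell<p}e^{-\omega^2}\omega^{2\ell}/\ell!\le2^pe^{-\omega^2/2}.
$$
Thus $|\mathbb E[P(W)\sin\omega W]|\le2e^{-7.5p}$. On the other hand,
$$
\mathbb E[\operatorname{sign}(W)\sin\omega W]=\sqrt{\tfrac2\pi}\,e^{-\omega^2/2}\int_0^\omega e^{y^2/2}dy\ge\sqrt{\tfrac2\pi}\,\frac{1-e^{-\omega^2/2}}{\omega}\ge\frac{0.13}{\sqrt p}.
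$$
Therefore $\|\operatorname{sign}-P\|_1\ge0.13/\sqrt p-2e^{-7.5p}\ge\theta$. ∎

**Lemma B.3.** *Let $s\ge1$, and let $(W_0,\dots,W_s)$ be centered Gaussian with covariance $I+E$, where $\|E\|_{\rm op}\le\eta\le1/4$. Put $\kappa=2(2\eta)^{p/2}$. For every bounded measurable $f$,*
$$
\Big|\mathbb E\Big[f(W_0)\prod_{i=1}^s\varphi(W_i)\Big]\Big|\le\|f\|_\infty\,\kappa^s .
$$

*Proof.* For complex $z$ with $|z|\le1/(2\eta)$, define
$$
n_z(w)=\frac{\exp(-\frac12w^\top(I+zE)^{-1}w)}{(2\pi)^{(s+1)/2}\det(I+zE)^{1/2}},\qquad G(z)=\int f(w_0)\prod_{i=1}^s\varphi(w_i)\,n_z(w)\,dw .
$$
The square root is the product of the principal roots of $1+z\lambda$ over the eigenvalues $\lambda$ of $E$. The function $G$ is holomorphic in a neighborhood of this disk, and $G(1)$ is the expectation in the statement.

We have $|\arg(1+z\lambda)|\le\pi/6$. Integration in an eigenbasis of $E$ gives
$$
\int|n_z|=\prod_\lambda\big(\cos\arg(1+z\lambda)\big)^{-1/2}\le(2/\sqrt3)^{(s+1)/2}\le2^s .
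$$
Thus $|G|\le2^s\|f\|_\infty$ on the disk.

The coefficient of $z^\ell$ in $n_z(w)$ is $n_0(w)$ times a polynomial of degree at most $2\ell$. If $2\ell<ps$, each of its monomials has degree below $p$ in some $w_i$ with $i\ge1$. Since $n_0$ is a product density, Lemma B.2 shows that the corresponding coefficient of $G$ is zero. So $G$ vanishes at $0$ to order at least $ps/2$. The Schwarz lemma gives $|G(1)|\le2^s\|f\|_\infty(2\eta)^{ps/2}$. ∎

**Lemma B.4.** *Let $\nu\ge1$ be an integer, let $0<\eta\le1/4$, and let $d\ge C\eta^{-2}\nu\ln n$ be even. Put $r=\min\{k,d\}$ and $\rho=\frac17\sqrt{r/k}$. There are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with two properties.*

1. *The Gram matrix of any $\nu+1$ or fewer of them is within $\eta$ of the identity in operator norm.*
2. *For every $k$-set $S$, there are vectors $(a_i)_{i\in S}$ in $\operatorname{span}\{x_i:i\in S\}$ with $\sum_ia_ia_i^\top\preceq I$ and $\langle a_i,x_i\rangle\ge\rho$ for all $i\in S$.*

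*Proof.* Draw the $x_j$ independently and uniformly from the sphere. Property 1 is the restricted isometry property. For this $d$, it holds with probability at least $3/4$ (Vershynin, 2012, Theorem 5.65).

Consider a sequence of $s\le d/2$ distinct indices. Call a position *good* if its vector is at distance at least $1/2$ from the span of the earlier vectors. By concentration on the sphere, each position fails to be good with conditional probability at most $e^{-cd}$. The probability that more than half fail is therefore at most $2^se^{-cds/2}$. There are at most $n^s$ sequences of length $s$. By a union bound, with probability at least $3/4$, at least half of the positions of every such sequence are good. Fix vectors for which both events hold.

Fix $S$ and a probability vector $\lambda$ on $S$. Sort $S$ by decreasing $\lambda_i$, and cut it into $G=\lceil2k/d\rceil\le3k/r$ consecutive blocks of size at most $d/2$. Apply Gram–Schmidt within each block to obtain orthonormal vectors $o_i$, setting $o_i=0$ at a dependent position. Let $a_i=o_i/\sqrt G$, so that $\sum_ia_ia_i^\top\preceq I$.

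At least half of each prefix of each block is good. Summation by parts shows that the good positions carry at least half of the mass of $\lambda$. Every $\langle o_i,x_i\rangle$ is nonnegative, so
$$
\sum_i\lambda_i\langle a_i,x_i\rangle\ge\frac1{4\sqrt G}\ge\rho .
$$
The tuples $(a_i)$ in the span with $\sum_ia_ia_i^\top\preceq I$ form a compact convex set. By the minimax theorem, one tuple works for all $\lambda$. ∎

**Lemma B.5.** *Let $(\ell,q)$ be a random element of $[M]\times B^d$. For every $t$, there are pairs $(\ell_a,q_a)$, $a\in[t]$, such that for all $z_1,\dots,z_M\in B^d$,*
$$
\Big|\frac1t\sum_a|\langle q_a,z_{\ell_a}\rangle|-\mathbb E|\langle q,z_\ell\rangle|\Big|\le4\sqrt{M/t}.
$$

*Proof.* Sample the pairs independently and symmetrize with uniform signs $\varepsilon_a$. Split the sum according to $\ell_a$, and let $t_\ell$ be the size of part $\ell$. Contraction in each part bounds the expected supremum of the error by
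$$
\frac4t\sum_{\ell}\mathbb E\Big\|\sum_{a:\ell_a=\ell}\varepsilon_aq_a\Big\|\le\frac4t\,\mathbb E\sum_\ell\sqrt{t_\ell}\le4\sqrt{M/t}. \qquad ∎
$$

*Proof of Theorem 5.3.*

**Parameters.** Take $\theta$ and $\varphi$ from Lemma B.2. Put $\sigma=\theta/4$, $\alpha=1/6$ and $\Delta=\theta^2\rho/66$. Whatever the value of $d$, we have $\rho\ge1/(7\sqrt k)$. Since $p\le k$, it follows that $\Delta\ge ck^{-3/2}$. We can therefore choose an even $\nu=O(\ln k)$ and $\eta=c'k^{-5/p}$, with $c'$ small and universal, so that $\kappa=2(2\eta)^{p/2}$ satisfies
$$
2k\kappa+3\cdot2^{-\nu}\le\Delta/4 . \tag{4}
$$
Lemma B.4 supplies the $x_j$ in dimension $d=O(k^{10/p}\ln k\ln n)$.

**The point cloud.** Fix $S$ and its vectors $a_i$. Let $g,g'\sim N(0,I_d)$ and $\zeta_i\sim N(0,1)$, $i\in S$, be independent. Using fresh randomness, draw signs $\varepsilon_i$ that are independent given $g$ and satisfy $\mathbb E[\varepsilon_i\mid g]=\varphi(\langle g,x_i\rangle)$. With $\Sigma=\alpha^2\sum_ia_ia_i^\top$, define
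$$
v=g+\sigma\Big(\alpha\sum_{i\in S}\varepsilon_i|\zeta_i|\,a_i+(2I-\Sigma)^{1/2}g'\Big).
$$

Fix any document $j$. Write $W=\langle g,x_j\rangle$ and $b_i=\alpha\langle a_i,x_j\rangle$ for $i\in S$, so that $\sum_ib_i^2\le\alpha^2$. If $j\in S$, put $U=b_j\varepsilon_j|\zeta_j|$. If $j\notin S$, put $b_j=0$ and $U=0$. Then
$$
\langle v,x_j\rangle=\sigma(A+V+\xi),\qquad A=W/\sigma+U,\qquad V=\sum_{i\in S\setminus\{j\}}b_i\varepsilon_i|\zeta_i| .
$$
Here $\xi\sim N(0,2-\sum_ib_i^2)$ is independent of $(A,V)$.

**Step 1: the other documents act as independent noise.** Let $Z\sim N(0,\sum_{i\ne j}b_i^2)$ be independent of all other variables. We claim that
$$
\big|\,\mathbb E|A+V+\xi|-\mathbb E|A+Z+\xi|\,\big|\le\Delta/4 . \tag{5}
$$

For $1\le\ell\le\nu$, average $V^\ell$ over the $\zeta_i$ and expand it as a multilinear polynomial in the signs:
$$
\mathbb E_\zeta V^\ell=\sum_{T\subset S\setminus\{j\},\ |T|\le\ell}\mu_T\prod_{i\in T}\varepsilon_i .
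$$
If the signs were independent and uniform, $V$ would have exactly the law of $Z$. Hence $\mu_\emptyset=\mathbb EZ^\ell$ and $|\mu_T|\le\mathbb E|Z|^\ell$.

For bounded $f$, the conditional mean $\mathbb E[f(A)\mid g]$ is a function of $W$ alone. Conditional independence, Property 1 and Lemma B.3 give $|\mathbb E[f(A)\prod_{i\in T}\varepsilon_i]|\le\|f\|_\infty\kappa^{|T|}$ for each nonempty $T$ in the sum. Since $(1+\kappa)^k-1\le2k\kappa$, we obtain
$$
\big|\mathbb E[f(A)V^\ell]-\mathbb E f(A)\,\mathbb EZ^\ell\big|\le2k\kappa\,\|f\|_\infty\,\mathbb E|Z|^\ell . \tag{6}
$$

Let $\psi(y)=\mathbb E|y+\xi|$, so that $\psi'(y)=\mathbb E\operatorname{sign}(y+\xi)$. The variance of $\xi$ is at least $1$. Differentiating its density and applying Cauchy–Schwarz to the resulting Hermite polynomial gives $\|\psi^{(\ell)}\|_\infty\le\sqrt{(\ell-1)!}\le\ell^{\ell/2}$ for $\ell\ge1$. Also $\mathbb E|Z|^\ell\le\alpha^\ell\ell^{\ell/2}$. Therefore
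$$
\|\psi^{(\ell)}\|_\infty\,\mathbb E|Z|^\ell/\ell!\le(e\alpha)^\ell\le2^{-\ell}.
$$

Expand $\psi(A+V)$ and $\psi(A+Z)$ around $A$ through order $\nu-1$. The terms of order zero agree. By (6), the expectations of the remaining terms differ by at most $2k\kappa\sum_{\ell\ge1}2^{-\ell}=2k\kappa$ in total. Since $\nu$ is even, (6) with $f=1$ gives $\mathbb E|V|^\nu\le2\,\mathbb E|Z|^\nu$. The two remainders therefore contribute at most $3\cdot2^{-\nu}$. Now (4) gives (5).

Multiplying by $\sigma\le1$, we find that $\mathbb E|\langle v,x_j\rangle|$ is within $\Delta/4$ of
$$
R_j=\mathbb E|W+\sigma\xi'+\sigma U|,
$$
where $\xi'\sim N(0,2-b_j^2)$ is independent of $(W,U)$.

**Step 2: relevant documents gain.** For $j\notin S$, we have $R_j=R:=\sqrt{2/\pi}\sqrt{1+2\sigma^2}$. For $j\in S$, we have $\rho/6\le b_j\le1/6$, and convexity gives
$$
R_j\ge\mathbb E|W+\sigma\xi'|+\sigma\,\mathbb E[U\operatorname{sign}(W+\sigma\xi')].
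$$
The first term equals $\sqrt{2/\pi}\,(1+2\sigma^2-\sigma^2b_j^2)^{1/2}$, which is at least $R-\sqrt{2/\pi}\,\sigma^2b_j^2/2$. The signs of $W$ and $W+\sigma\xi'$ differ with probability at most $\arctan(\sqrt2\sigma)/\pi\le\sigma/2$. Hence
$$
\mathbb E[U\operatorname{sign}(W+\sigma\xi')]=\sqrt{2/\pi}\,b_j\,\mathbb E[\varphi(W)\operatorname{sign}(W+\sigma\xi')]\ge\sqrt{2/\pi}\,b_j(\theta-\sigma).
$$
It follows that
$$
R_j-R\ge\sqrt{2/\pi}\,\sigma b_j(\theta-\sigma-\sigma b_j/2)\ge\theta^2b_j/11\ge\Delta .
$$
Thus the values $\mathbb E|\langle v,x_j\rangle|$ separate $S$ from its complement by at least $\Delta/2$.

**Step 3: normalization.** Let $P$ be the orthogonal projection onto $\operatorname{span}\{x_i:i\in S\}$, whose dimension is at most $r$. The signs depend on $g$ only through $Pg$, and $\Sigma=P\Sigma P$. So $(I-P)v=(I-P)(g+\sqrt2\sigma g')$ is centered and independent of $Pv$. Replacing $v$ by $Pv$ leaves the relevant scores unchanged. By Jensen's inequality, it does not increase the others.

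Lemma B.3 gives $|\mathbb E\varepsilon_i\varepsilon_{i'}|\le\kappa$ for $i\ne i'$. Also $\sum_i\|a_i\|^2\le r$. Therefore
$$
\mathbb E\Big\|\sum_i\varepsilon_i|\zeta_i|a_i\Big\|^2\le(1+k\kappa)\,r\le2r,\qquad
\mathbb E\|Pv\|\le\sqrt r+\sigma(\alpha+1)\sqrt{2r}\le2\sqrt r .
$$
Give the unit vector $Pv/\|Pv\|$ the weight $\|Pv\|/\mathbb E\|Pv\|$. This defines a probability distribution on tokens. By homogeneity, the score of document $j$ under it is $\mathbb E|\langle Pv,x_j\rangle|/\mathbb E\|Pv\|$. The gap is at least
$$
\frac{\Delta}{4\sqrt r}=\frac{\theta^2}{1848\sqrt k}\ge\frac c{p\sqrt k}.
$$
Lemma B.5 with $M=1$ replaces this distribution by $t=O(p^2k)$ equally weighted tokens and keeps half of the gap. ∎

### B.3 Proof of Theorem 5.4

We use the robust null space property of expanders (Berinde et al., 2008), in the form of Foucart & Rauhut (2013, Theorem 13.11) with expansion parameter $1/8$.

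**Proposition B.6.** *Consider a bipartite graph with left vertex set $[n]$ and left degree $M$. Suppose that every set $T$ of at most $2k$ left vertices has at least $\frac78M|T|$ neighbors. Then its adjacency matrix $D$ satisfies*
$$
\|\lambda_S\|_1\le\tfrac12\|\lambda_{[n]\setminus S}\|_1+\tfrac2M\|D\lambda\|_1
$$
*for all $\lambda\in\mathbb R^n$ and all $k$-sets $S$.*

*Proof of Theorem 5.4.* Replace $d$ by $\min\{d,\lceil2C_0\ln k\ln n\rceil\}$. The hypotheses still hold.

**A smaller instance.** With $p=\lceil\ln k\rceil$, Theorem 5.3 embeds $N\ge2k$ documents in dimension at most $C_1\ln k\ln N$, with margin $\gamma'=c/(\sqrt k\ln k)$. Let $n'=\lfloor\exp(d/(4C_1\ln k))\rfloor$. For large $C_0$, we have $n'\ge(512k)^2$. Apply the theorem to $2n'$ documents, obtaining vectors $x_1,\dots,x_{2n'}$ in dimension at most $d/2$. By padding with the last $n'$ documents, every nonempty subset of $[n']$ of size at most $k$ can be separated from the rest of $[n']$ with margin $\gamma'$.

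**Hashing.** Let $M=\lceil32\ln n/\ln n'\rceil$, and choose independent uniformly random maps $\pi_1,\dots,\pi_M:[n]\to[n']$. Join $j$ to the vertices $(\ell,\pi_\ell(j))$ for $\ell\in[M]$.

For a set of size $s\le2k$, reveal its $Ms$ edges one at a time. Each edge repeats an earlier endpoint with conditional probability at most $2k/n'$. The probability of at least $Ms/8$ repetitions is at most
$$
2^{Ms}(2k/n')^{Ms/8}=(512k/n')^{Ms/8}\le n^{-2s}.
$$
Since $\sum_{s\ge1}n^{-s}<1$, some choice of maps satisfies the hypothesis of Proposition B.6. Moreover, $M\le\lceil C\ln k\ln n/d\rceil$, with $C$ independent of $C_0$. For large $C_0$, this gives $2M\le2\lceil m/4\rceil\le m$.

**Documents.** We have $M=O(\ln n)$ and $d\ge C_0(\ln^2k+\ln\ln n)$. So there are unit vectors $u_1,\dots,u_M$ in dimension at most $d/2$ with pairwise inner products at most $1/2$. Set
$$
X_j=\big\{\tfrac15(4u_\ell,\ \pm x_{\pi_\ell(j)}):\ell\in[M]\big\}.
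$$
At a token $(u_\ell,q)/\sqrt2$ with $\|q\|\le1$, vectors with an index other than $\ell$ score at most $3/(5\sqrt2)$. Therefore
$$
h_j\big((u_\ell,q)/\sqrt2\big)=\frac{4+|\langle q,x_{\pi_\ell(j)}\rangle|}{5\sqrt2}. \tag{7}
$$

**Queries.** As in Bangachev et al. (2026), we obtain the queries by duality. Fix $S$. Let $\lambda$ be a probability vector on $S$ minus a probability vector on its complement. Proposition B.6 gives $\|D\lambda\|_1\ge M/4$. Hence, for some $\ell$, the vector $\lambda'$ with entries $\lambda'_b=\sum_{j:\pi_\ell(j)=b}\lambda_j$ satisfies $\|\lambda'\|_1\ge1/4$.

The entries of $\lambda'$ sum to zero, and at most $k$ of them are positive. In the smaller instance, the query for these positive entries must therefore contain a token $q$ with $\sum_b\lambda'_b|\langle q,x_b\rangle|\ge\gamma'/4$. By (7),
$$
\sum_j\lambda_jh_j\big((u_\ell,q)/\sqrt2\big)\ge\gamma'/30 .
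$$
Only finitely many tokens arise in this way. The minimax theorem gives a distribution on them under which every document in $S$ outscores every other document by at least $\gamma'/30$.

By (7) and Lemma B.5, $t=O(M/\gamma'^2)$ tokens keep half of this gap. This fixes $c_0$. Since $Md=O(\ln k\ln n)$, we get $td=O(k\ln^3k\ln n)$.

**Converse.** Here $\ln(1/\gamma)=O(\ln k)$. Theorem 4.1 gives $d\ge c\Lambda/\ln k$, and $\Lambda\ge\ln\ln n$ because $kL\ge\ln\binom nk\ge\ln n$. The other two bounds follow from Proposition 4.2(b) and (c), together with $\ln\binom nk\ge k\ln(n/k)\ge ck\ln n/\ln k$. ∎
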